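# Worst Case Guarantees by Priority on a Matroid, and a Guarantee on Two Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n\ge2$ agents with nonnegative additive utilities must agree on a base of a matroid. Agent $i$ values her best base at 1 and her best element at $\alpha_i$. [Gourvès *et al.*, 2013] guarantee her a utility of $W_n(\alpha_i)$. We prove that, for any numbering of the agents, some base gives agent $n$ her full maximin share and every agent $j<n$ at least $V_{n,j}(\alpha_j)$, where $1/n=V_{n,1}\ge\dots\ge V_{n,n-1}$ are explicit nonincreasing functions. Each of these guarantees is at least $W_n$, and at least any other single function of $\alpha_i$ that can be promised to all agents. Polynomial time suffices if agent $n$ accepts the larger of $W_n(\alpha_n)$ and a fixed fraction $1-\varepsilon$ of her share. It follows that every agent can get $\max\{W_n(\alpha_i),W_n(\max_k\alpha_k)\}$, which answers a question of Gourvès *et al.* They also asked about matroid intersection. We show that some common independent set of two matroids gives every agent at least $\frac1n-2(1-\frac1n)\alpha_i$, and that it can be found in polynomial time for fixed $n$.

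## 1 Introduction

[Demko and Hill, 1988] asked how much utility can be promised to each of $n$ agents who share indivisible goods. Utilities are additive, and each agent values the whole set at 1. The answer depends on the largest value $\alpha$ that an agent assigns to one good. Building on [Hill, 1987], they obtained a guarantee $V_n(\alpha)$. [Markakis and Psomas, 2011] replaced $\alpha$ by each agent's own maximum $\alpha_i$ and gave a polynomial algorithm.

[Gourvès *et al.*, 2013] extended the problem to the choice of a base in a matroid. Their main theorem states that a polynomial algorithm, THRESHOLD, gives every agent at least $W_n(\alpha_i)$, where $W_n\ge V_n$ is piecewise linear and not monotone. They left two questions open. Can every agent get $\max\{W_n(\alpha_i),W_n(\alpha)\}$ when $n\ge3$? Does the approach extend to matroid intersection?

Improving the function alone has a limit. No function promised to all agents can exceed *Hill's share* $H_n(x)$, the worst maximin share of an agent whose best good is worth exactly $x$. Our main result, Theorem 1, shows that at most one agent has to be exposed to this worst case, and that we may choose her. For any priority order, it gives the following guarantees simultaneously.

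- The last agent gets her actual maximin share, which is at least $H_n(\alpha_n)$.
- The agent in position $j<n$ gets $V_{n,j}(\alpha_j)\ge H_n(\alpha_j)$. For $j\le n-2$, this inequality is strict whenever its left side is positive.

Agents with the same list of values as the last one also get their maximin share. When the other guarantees are kept, no $V_{n,j}$ can be replaced by a nonincreasing function that is larger at some point. Theorem 1 answers the first question positively.

Theorem 2 addresses the second question. For the common independent sets of two matroids, it guarantees $\frac1n-2(1-\frac1n)\alpha_i$. The coefficient of $\alpha_i$ is optimal for $n=2$, and within a factor 2 of optimal for every $n$. We also show that $W_n$ fails for two matroids, and that for three matroids no guarantee tends to $1/n$ as $\alpha\to0$.

Section 2 reviews earlier work. Sections 3 and 4 give the matroid background and the model. Section 5 proves the two theorems, and Section 6 discusses the limits of the second.

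## 2 Related work

The maximin share is due to [Budish, 2011], and [Gourvès and Monnot, 2019] studied it on matroids. [Li *et al.*, 2024] computed Hill's share for bads, and for goods when $n=2$. [Li *et al.*, 2026] proved that the exact share for bads can be given to all agents at once. These results on Hill's share promise the same function to everyone.

Our first proof uses the lone divider method [Kuhn, 1967], in the matching form of [Aigner-Horev and Segal-Halevi, 2022]. The same method underlies the residual maximin share of [Feige, 2025]. We also use the reduction to ordered instances of [Bouveret and Lemaître, 2016] and the greedy cuts of [Markakis and Psomas, 2011]. Fractions of the maximin share that depend on a priority order were studied by [Akrami *et al.*, 2024]. It is folklore that round robin gives the $j$-th agent $(1-(j-1)\alpha_j)/n$, but round robin does not guarantee even $V_n$ to the last agent.

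For matchings, the approximate core of [Fain *et al.*, 2018] gives utilities with $(1+\delta)u_i\ge 1/n-(8+6/\delta)\alpha_i$, for $0<\delta\le1$. [Chekuri *et al.*, 2011] round fractional points of a matroid intersection with concentration bounds. The preprint [arXiv:2612.47190] reduces such rounding to bipartite $b$-matching, at an additive cost logarithmic in the size of the ground set. Unweighted questions of this kind appear in [Aharoni *et al.*, 2017] and [Arman *et al.*, 2021]. Our count of fractional elements is inspired by necklace splitting, where general position forces one cut per colour; compare [Alishahi and Meunier, 2017].

## 3 Matroids

We refer to [Schrijver, 2003] for the facts recalled here. A matroid $\mathcal M=(X,\mathcal F)$ is a nonempty family of *independent* subsets of a finite set $X$. It is closed under taking subsets and has the exchange property: if $F,F'\in\mathcal F$ and $|F|<|F'|$, then $F\cup\{e\}\in\mathcal F$ for some $e\in F'\setminus F$. Maximal independent sets are *bases*. They all have the same size $r$, the rank. Algorithms access matroids through polynomial independence oracles.

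Let $\rho$ be the rank function, and write $y(Y)=\sum_{e\in Y}y_e$. The matroid polytope is
$$P(\mathcal M)=\{y\ge0:\ y(Y)\le\rho(Y)\text{ for all }Y\subseteq X\}.$$
A set $Y$ is *tight* for $y\in P(\mathcal M)$ if $y(Y)=\rho(Y)$. Unions and intersections of tight sets are tight.

The next lemma carries the reduction of [Bouveret and Lemaître, 2016] over to matroids. The exchange argument is that of Lemma 1 in [Gourvès *et al.*, 2013].

**Lemma 1** *For $i=1,\dots,n$, let $u_i$ be additive, and let $B_i^*$ be a base whose elements have $u_i$-values $a_{i,1}\ge\dots\ge a_{i,r}$. Given a partition $(R_1,\dots,R_n)$ of $\{1,\dots,r\}$, one can find in polynomial time a base partitioned into $B_1,\dots,B_n$ with $u_i(B_i)\ge\sum_{k\in R_i}a_{i,k}$ for all $i$.*

**Proof.** We add one element at each step $k=1,\dots,r$. Suppose $k\in R_i$. The current independent set has $k-1$ elements, so it can be extended by one of the $k$ best elements of $B_i^*$. Put that element in $B_i$. Its $u_i$-value is at least $a_{i,k}$. □

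## 4 The model

The agents form the set $N=\{1,\dots,n\}$, with $n\ge2$. The feasible sets $\mathcal F$ are the independent sets of one matroid (Section 5.1) or the common independent sets of two matroids (Section 5.2). Agent $i$ has a nonnegative additive utility $u_i$, rational in algorithmic statements. Her best feasible set $B_i^*$ has $u_i(B_i^*)=1$. We put $\alpha_i=\max_{\{e\}\in\mathcal F}u_i(e)$ and $\alpha=\max_i\alpha_i$.

A *split solution* is a feasible set $B$ with a partition into possibly empty parts $B_1,\dots,B_n$. We bound $u_i(B_i)$ from below, which also bounds $u_i(B)$.

For one matroid, we take $B_i^*$ to be a greedy base. Its sorted values form the agent's *list* $a_i=(a_{i,1},\dots,a_{i,r})$, which has sum 1 and first entry $\alpha_i$. The *maximin share* of a list is the largest $t$ such that the list can be partitioned into $n$ bundles, each of value at least $t$. We denote that of $a_i$ by $\mu_i$. Hill's share $H_n(x)$ is the infimum of the maximin shares of all lists with sum 1 and largest entry exactly $x$. Hence $\mu_i\ge H_n(\alpha_i)$.

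The allocation of goods is a special case. The elements are the pairs (good, agent), an independent set uses each good at most once, and an agent values only her own pairs. Giving all agents the same values for the goods shows that every guarantee of the form $f(\alpha_i)$ satisfies $f\le H_n$. In particular, the theorem of [Gourvès *et al.*, 2013] implies $W_n\le H_n$.

## 5 Technical results

### 5.1 One matroid

**Definition 1** *For $1\le j\le n$ and $0<x\le1$, let $V_{n,j}(x)$ be the largest $t\ge0$ such that, for some integer $p\ge1$,*
$$(n-j+1)\,t+(j-1)\max\{px,\ (1+1/p)\,t\}\le1.\tag{1}$$
*If there is no such $t$, let $V_{n,j}(x)=0$.*

For fixed $n$ and $j$, write
$$m_p=pn+j-1,\qquad L_p(x)=\frac{1-(j-1)px}{n-j+1}.$$

**Property 1**

1. *$V_{n,1}=1/n$. For $j\ge2$, we have $V_{n,j}(x)=0$ if $x\ge1/(j-1)$, and*
$$V_{n,j}(x)=\min\{L_p(x),\,p/m_p\}\quad\text{if }\ 1/m_p\le x<1/m_{p-1},\ \ p\ge1.$$
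*In particular, $V_{n,n}$ is Hill's function $V_n$.*
2. *$V_{n,j}(x)$ is nonincreasing in $x$ and in $j$. If $j<n$ and $V_{n,j}(x)>0$, then $V_{n,j}(x)>V_{n,j+1}(x)$.*
3. *$V_{n,j}(x)\ge(1-(j-1)x)/n$.*

**Proof.** Inequality (1) says that $t\le\min\{L_p(x),p/m_p\}$, which settles $j=1$. For $j\ge2$, the value $L_p(x)$ decreases with $p$, the value $p/m_p$ increases with $p$, and $L_{p+1}(1/m_p)=p/m_p$ for $p\ge0$. On the interval stated in item 1, larger indices give at most $L_{p+1}(x)$ and smaller ones give at most $(p-1)/m_{p-1}$. Neither exceeds the stated minimum. For $x\ge1/m_0$ we have $L_1(x)\le0$. This proves item 1.

The left side of (1) is continuous in $t$, nondecreasing in $x$, and strictly increasing in $j$. This gives item 2.

On each interval of item 1, the function $V_{n,j}$ is concave and agrees with $(1-(j-1)x)/n$ at both ends. This gives item 3. □

We next describe the extremal lists and compare $V_{n,n-1}$ with Hill's share.

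**Lemma 2** *Let $t=V_{n,j}(x)$. There is a list with sum 1, entries at most $x$ and maximin share $t$ with the following property: every partition into $n$ bundles of value at least $t$ has at most $j-1$ bundles of value above $t$.*

**Proof.** In each case we check that a partition with all values at least $t$ exists and that the property holds. The maximin share is then $t$.

If $t=0$, take $j-1$ equal entries. If $t=p/m_p$ with $1/m_p\le x$, take $m_p$ equal entries; this includes the case $j=1$. Both checks are immediate by counting.

Otherwise $t=L_p(x)<p/m_p$, with $p$ as in Property 1. Take $m_{p-1}$ large entries equal to $x$, and $n-j+1$ small entries equal to
$$z=\frac{1-m_{p-1}x}{n-j+1}=t-(p-1)x .$$
Here $0<z<x$, and there are $pn$ entries in total. We can form $j-1$ bundles of $p$ large entries, and $n-j+1$ bundles of $p-1$ large entries and one small entry. All of them are worth at least $t$.

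Conversely, a bundle worth at least $t$ needs at least $p$ entries. So in any partition into $n$ such bundles, each has exactly $p$ entries, and hence at most one small entry. The $n-j+1$ bundles with a small entry are worth exactly $t$. □

**Lemma 3** *$H_n(x)\le V_{n,n-1}(x)$ for all $x\in(0,1]$.*

**Proof.** For $n=2$ the right side is $1/2$. Let $n\ge3$, $j=n-1$ and $t=V_{n,j}(x)$. We need a list with largest entry exactly $x$ and maximin share at most $t$.

If $x\ge1/(n-2)$, take $\lfloor1/x\rfloor$ entries equal to $x$ and one entry for the remainder. There are fewer than $n$ entries, so the share is 0.

Otherwise let $p$ be as in Property 1. If $t=L_p(x)<p/m_p$, the last list in the proof of Lemma 2 works.

It remains to treat $t=p/m_p\le L_p(x)$, where $m_p=(p+1)n-2$. This inequality gives $x\le(p+1)/(pm_p)\le2/m_p$. Take one entry $x$ and $m_p-1$ equal entries, each of which is at most $1/m_p\le x$. A bundle worth more than $t$ needs at least $p$ entries if it contains the first entry, and at least $p+1$ otherwise. Thus $n$ such bundles need $(p+1)n-1>m_p$ entries. □

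The algorithm uses two known tools, which we prove for completeness.

**Lemma 4** *Let $t>0$, let $p\ge1$ be an integer, and put $\theta=\max\{px,(1+1/p)t\}$. A list with entries at most $x$ and sum at least $t+(k-1)\theta$ can be partitioned in polynomial time into $k$ bundles of value at least $t$.*

**Proof.** Sort the list in nonincreasing order and cut off the shortest prefix worth at least $t$. If the prefix has at most $p$ entries, it is worth at most $px$. Otherwise its last entry is less than $t/p$, so it is worth less than $(1+1/p)t$. After $k-1$ such cuts, a value of at least $t$ remains. □

**Lemma 5** *Consider a bipartite graph between $k$ agents and $k$ bundles. One can find in polynomial time a matching that covers every agent adjacent to all bundles, and in which no unmatched agent is adjacent to a matched bundle.*

**Proof.** Take a maximum matching. If it is perfect, we are done. Otherwise let $Z$ consist of the unmatched agents and all agents reachable from them by alternating paths. Every neighbour of $Z$ is matched into $Z$. So $Z$ has fewer than $k$ neighbours and contains no agent adjacent to all bundles. Keep only the matching edges of the agents outside $Z$. □

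The algorithm allocates the positions $1,\dots,r$, where position $k$ is worth $a_{i,k}$ to agent $i$.

**Algorithm 1** PRIORITY

*Input:* an instance, and a partition $\Pi$ of the positions into $n$ bundles, each worth at least $\tau$ to agent $n$.

1. Set $t_n=\tau$. For $j<n$, set $t_j=\max\{V_{n,j}(\alpha_j),\tau\}$ if $a_j=a_n$, and $t_j=V_{n,j}(\alpha_j)$ otherwise. Set $A=N$.
2. Join each $i\in A$ to the bundles of $\Pi$ worth at least $t_i$ to her, and apply Lemma 5. Give the matched agents their bundles and remove them from $A$.
3. If $A\ne\emptyset$, let $j=\max A$. By Lemma 4, let $\Pi$ be a partition of the remaining positions into $|A|$ bundles worth at least $t_j$ to agent $j$. Go to step 2.
4. Convert the allocation into a split base by Lemma 1.

**Example 1** *Let $n=4$ and $\alpha_i=1/7$ for all $i$. Then $W_4(1/7)=H_4(1/7)=1/7$, as seven equal goods show. The thresholds of the first three agents are at least $1/4$, $2/9$ and $1/5$. The fourth agent can still get $\mu_4\ge1/7$.*

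**Theorem 1** *For every instance on one matroid and every numbering of the agents, there is a split base such that*

- *$u_j(B_j)\ge V_{n,j}(\alpha_j)$ for all $j<n$;*
- *$u_j(B_j)\ge\mu_j$ for $j=n$, and for every $j$ with $a_j=a_n$.*

*For fixed $\varepsilon>0$, such a base can be found in polynomial time if $\mu_j$ is replaced by $\max\{W_n(\alpha_j),(1-\varepsilon)\mu_j\}$.*

**Proof.** We show that PRIORITY gives every agent $i$ at least $t_i$. Agents with threshold 0, and agents with list $a_n$ and threshold $\tau$, are adjacent to all the initial bundles. They are therefore served in the first round.

Consider an execution of step 3, and put $k=|A|$. Agent $j$ was not served in the first round, so $t:=t_j=V_{n,j}(\alpha_j)>0$. Let $p$ satisfy (1) with $x=\alpha_j$, and let $\theta\ge t$ be as in Lemma 4. Since $j=\max A$, we have $k\le j$. By Lemma 5, each of the $n-k$ bundles already allocated is worth less than $t$ to agent $j$. By (1), her value for the remaining positions is at least
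$$1-(n-k)t\ \ge\ t+(j-1)\theta-(j-k)t\ \ge\ t+(k-1)\theta .$$
So Lemma 4 applies. Agent $j$ is adjacent to all the new bundles and is served in the next round.

After at most $n$ rounds, every agent $i$ holds a bundle worth at least $t_i$. Lemma 1 preserves these bounds, and all steps take polynomial time.

For existence, start from a maximin partition of $a_n$, so that $\tau=\mu_n$. For the algorithmic claim, start from the better of two partitions. The first is produced by THRESHOLD for $n$ identical agents sharing goods of values $a_n$, and achieves $W_n(\alpha_n)$. The second is produced by the approximation scheme of [Woeginger, 1997], and achieves $(1-\varepsilon)\mu_n$. □

**Corollary 1** *On one matroid, some base gives every agent $i$ at least $\max\{H_n(\alpha_i),H_n(\alpha)\}$. Hence the best guarantee for the least happy agent, as a function of $\alpha$, is exactly $H_n(\alpha)$. A base that gives every agent at least $\max\{W_n(\alpha_i),W_n(\alpha)\}$ can be found in polynomial time.*

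**Proof.** Number the agents so that $\alpha_n=\alpha$. Theorem 1 then gives agent $n$ the required values. For $j<n$ and every $x\in[\alpha_j,1]$, Property 1 and Lemma 3 give
$$V_{n,j}(\alpha_j)\ge V_{n,n-1}(x)\ge H_n(x)\ge W_n(x).$$
Identical agents sharing goods show that $H_n(\alpha)$ cannot be exceeded. □

**Proposition 1** *Let $j<n$. If the other guarantees in the existence statement of Theorem 1 are kept, then $V_{n,j}$ cannot be replaced by a nonincreasing function that exceeds it at some $x\in(0,1]$.*

**Proof.** Let $t=V_{n,j}(x)$, and let $n$ identical agents share the goods constructed in Lemma 2. The largest value is some $x'\le x$. All agents must receive at least their maximin share $t$. Every agent $i<j$ must receive at least $V_{n,j-1}(x')$. This exceeds $t$, by item 2 of Property 1 if $t>0$, and by item 3 with $x'=1/(j-1)$ if $t=0$. By Lemma 2, agent $j$ receives at most $t$. □

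### 5.2 Two matroids

Here we allow entitlements $q_i\ge0$ with $\sum_iq_i=1$. Equal entitlements correspond to $q_i=1/n$.

**Lemma 6** *Let $\mathcal M_1,\mathcal M_2$ be matroids of rank $r\ge1$ on a set $E$, and let $x\in P(\mathcal M_1)\cap P(\mathcal M_2)$ satisfy $x(E)=r$. Let $E_1,\dots,E_n$ partition $E$, let $v\in[0,1]^E$, and put $b_i=\sum_{e\in E_i}v_ex_e$. Then some common independent set $I$ satisfies $|I|\ge r-n$ and*
$$v(I\cap E_i)\ge b_i-2(1-q_i)\qquad\text{for all }i\in N.$$

The proof lets an element enter the solution in three stages. It first occupies $\mathcal M_1$, then counts for its owner, and finally occupies $\mathcal M_2$. A dimension count shows that a fixed point of the resulting price system is almost integral.

**Proof.** Let $m=|E|$ and $0<\varepsilon<1/(6m^2)$. We find a set $I$ with $|I|\ge r-n$ that meets the value bounds up to an error of $6m^2\varepsilon$. This suffices, because there are finitely many sets $I$.

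*Parameters.* Choose $t_i\in[b_i+2q_i-1-\varepsilon,\ b_i+2q_i-1]$ different from $v(Y)$ for all $Y\subseteq E_i$. Let $v^i$ equal $v$ on $E_i$ and 0 elsewhere. Let $\mathcal V$ consist of $v^1,\dots,v^n$ and all 0/1 vectors. Choose $\gamma\in[3,3+\varepsilon]^E$ such that:

> (G) For all $T\subseteq E$ and $S\subseteq N$, the restriction of $\gamma+\sum_{i\in S}v^i$ to $T$ is not a linear combination of fewer than $|T|$ restrictions of vectors in $\mathcal V$.

Such a $\gamma$ exists, since (G) excludes only finitely many proper affine subspaces.

Let $f_1,g,f_2:[0,3]\to[0,1]$ be linear between consecutive integers, with these values:

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $f_1$ | 0 | $1-\varepsilon$ | $1-\varepsilon$ | 1 |
| $g$ | 0 | 0 | 1 | 1 |
| $f_2$ | 0 | $\varepsilon$ | $\varepsilon$ | 1 |

*A fixed point.* We use variables $s_e$ for $e\in E$, $\pi_i$ for $i\in N$, and $\lambda^k_Y$ for $k\in\{1,2\}$ and $Y\subseteq E$. Put
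$$y^k_e=f_k(s_e),\qquad c^k_e=\sum_{Y\ni e}\lambda^k_Y,\qquad w=\gamma+\sum_i\pi_iv^i .$$
Let $\rho_k$ be the rank function of $\mathcal M_k$. Each variable has a range and a drift:

| variable | range | drift |
|---|---|---|
| $s_e$ | $[0,3]$ | $d_e=w_e-c^1_e-c^2_e$ |
| $\pi_i$ | $[0,1]$ | $t_i-\sum_{e\in E_i}v_e\,g(s_e)$ |
| $\lambda^k_Y$ | $[0,6]$ | $y^k(Y)-\rho_k(Y)$ |

Adding the drifts and clipping to the ranges is a continuous map of a box into itself. By Brouwer's theorem it has a fixed point, which we fix from now on. A variable with positive drift is at its upper bound, and one with negative drift is at its lower bound.

Note that $w_e<5$ for all $e$. If $y^k(Y)>\rho_k(Y)$, then $\lambda^k_Y=6$. This forces $d_e<0$ and $s_e=0$ on $Y$, so $y^k(Y)=0$, a contradiction. Hence $y^k\in P(\mathcal M_k)$. Moreover, every $Y$ with $\lambda^k_Y>0$ is tight for $y^k$.

*Counting.* Let $T=\{e:0<s_e<3\}$. Both vectors $y^k$ are strictly between 0 and 1 on $T$, and integral elsewhere. Call $e\in T$ *low* if $s_e\le1$, *middle* if $1<s_e<2$, and *high* if $s_e\ge2$.

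For $\beta>0$, the set $\{e:c^k_e\ge\beta\}$ is tight for $y^k$. Indeed, it is the union, over its elements $e$, of the tight sets $\bigcap\{Y\ni e:\lambda^k_Y>0\}$. Let $\mathcal A_k$ be the family of nonempty sets of the form $\{e\in T:c^k_e=\beta\}$ with $\beta>0$. These sets are disjoint. Taking differences of tight sets shows that $y^k(A)$ is an integer for each $A\in\mathcal A_k$.

Let $N'=\{i:0<\pi_i<1\}$. On $T$ we have $d=0$, that is,
$$\gamma+\sum_{i:\,\pi_i=1}v^i=c^1+c^2-\sum_{i\in N'}\pi_iv^i .$$
By (G),
$$|T|\le|\mathcal A_1|+|\mathcal A_2|+|N'|.\tag{2}$$

On the other hand, the following hold.

- Each $A\in\mathcal A_1$ contains a low element. The sum $\sum_{e\in A}(1-y^1_e)$ is a positive integer, and the elements that are not low contribute at most $m\varepsilon<1$.
- Each $A\in\mathcal A_2$ contains a high element. The sum $y^2(A)$ is a positive integer, and the elements that are not high contribute at most $m\varepsilon$.
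- Each $E_i$ with $i\in N'$ contains a middle element. The drift of $\pi_i$ is zero, and $t_i$ is not a subset sum.

All these elements are distinct, so by (2) they exhaust $T$. Every low element $e$ is therefore the only low element of some $A\in\mathcal A_1$, which gives $y^1_e\le m\varepsilon$. Likewise, every high element has $y^2_e\ge1-m\varepsilon$. The set $E_i$ contains exactly one middle element if $i\in N'$, and none otherwise.

*The solution.* Let $I=\{e:s_e\ge2\}$ and $J=\{e:s_e>1\}$, so that $J\setminus I$ consists of the middle elements. We have
$$\rho_1(J)\ge y^1(J)>|J|-1,\qquad \rho_2(I)\ge y^2(I)>|I|-1 .$$
So $J$ is independent in $\mathcal M_1$, and its subset $I$ is independent in both matroids.

Write $I_i=I\cap E_i$ and $J_i=J\cap E_i$. Then
$$v(I_i)\le\sum_{e\in E_i}v_e\,g(s_e)\le v(J_i)\le v(I_i)+1 .$$
If $\pi_i<1$, its drift is not positive. Hence $v(I_i)\ge t_i-1\ge b_i-2(1-q_i)-\varepsilon$, as required. If $\pi_i>0$, its drift is not negative, so $v(J_i)\le t_i+1$. Therefore
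$$\pi_i\,(v(J_i)-b_i)\le2q_i\qquad\text{for all }i\in N.\tag{3}$$

It remains to bound $|I|$ and to treat the agents with $\pi_i=1$. We have $d\cdot x\le d\cdot y^1$, because $y^1_e=1$ when $d_e>0$ and $y^1_e=0$ when $d_e<0$. We also have
$$c^k\cdot x\le\sum_Y\lambda^k_Y\rho_k(Y)=c^k\cdot y^k\le c^k\cdot y^1,$$
where the last step uses $f_2\le f_1$. Adding these inequalities gives $w\cdot x\le w\cdot y^1\le w(J)+5m^2\varepsilon$. Expanding $w$, we obtain
$$3(r-|J|)\le\sum_i\pi_i\,(v(J_i)-b_i)+6m^2\varepsilon .\tag{4}$$

By (3), the right side is less than 3. Since $J$ is independent in $\mathcal M_1$, it follows that $|J|=r$ and $|I|\ge r-n$. Finally, if $\pi_i=1$, then $I_i=J_i$. Applying (3) to the other terms of (4) gives $v(I_i)-b_i\ge-2(1-q_i)-6m^2\varepsilon$. □

**Theorem 2** *If $\mathcal F$ is the family of common independent sets of two matroids, then there is a split solution with*
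$$u_i(B_i)\ge q_i-2(1-q_i)\,\alpha_i\qquad\text{for all }i\in N.$$
*For fixed $n$ and rational data, it can be found in polynomial time.*

**Proof.** Take a copy $(e,i)$ of each $e\in B_i^*$. In each matroid, declare a set of copies independent if their originals are distinct and form an independent set. Let $r=\max_i|B_i^*|$. Add $r$ dummy elements as coloops of both matroids, and truncate both to rank $r$. Call the resulting matroids $\mathcal M_1,\mathcal M_2$, and their ground set $E$.

The copy of $B_i^*$, completed with dummies, is a common base. Let $x$ be the average of the incidence vectors of these bases, with weights $q_i$. Put $(e,i)$ in $E_i$ with $v_{(e,i)}=u_i(e)/\alpha_i$, and put the dummies in $E_1$ with value 0. Then $b_i=q_i/\alpha_i$. Lemma 6 gives a set $I$, and the sets $B_i=\{e:(e,i)\in I\}$ form the required split solution.

We turn to the algorithm. Weighted matroid intersection, submodular minimization, and finding a vertex of a rational polytope given by a separation oracle all take polynomial time [Grötschel *et al.*, 1988]. Compute the sets $B_i^*$, and then a vertex $x^*$ of
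$$\{y\in P(\mathcal M_1)\cap P(\mathcal M_2):\ y(E)=r,\ \ v^i\cdot y=b_i\text{ for all }i\}.$$
Delete the elements with $x^*_e=0$. For each matroid, use submodular minimization to find a maximal chain $\emptyset=Y_0\subset\dots\subset Y_\ell=E$ of sets tight for $x^*$. Call the differences $Y_h\setminus Y_{h-1}$ *blocks*.

Every tight set $Y$ is a union of blocks of its chain, because $(Y\cap Y_h)\cup Y_{h-1}$ is tight. Since $x^*$ is a vertex, the incidence vectors of the blocks of both chains, together with $v^1,\dots,v^n$, span $\mathbb R^E$. Gaussian elimination therefore gives a set $Z$ of at most $n$ elements such that any vector is determined by its block sums and its coordinates in $Z$.

Let $\mathcal M'_k$ be the direct sum of the minors $(\mathcal M_k|Y_h)/Y_{h-1}$ along the chain of $\mathcal M_k$. Its independent sets are independent in $\mathcal M_k$, and each of its blocks $A$ has rank $x^*(A)$. Moreover $x^*\in P(\mathcal M'_k)$, since every $Y\subseteq Y_h\setminus Y_{h-1}$ satisfies $x^*(Y)\le\rho_k(Y\cup Y_{h-1})-\rho_k(Y_{h-1})$.

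Lemma 6, applied to $\mathcal M'_1,\mathcal M'_2$ and $x^*$, gives a suitable $I$ with $|I|\ge r-n$. Along each chain, the numbers $x^*(A)-|I\cap A|$ are nonnegative integers with sum at most $n$. Together with $I\cap Z$, they determine $I$. There are at most $2^n(|E|+1)^{2n}$ possibilities for these data. For each one, we solve the linear system and test whether the result is a common independent set with the required values. □

## 6 Discussion

Proposition 1 describes the tightness of Theorem 1. The next result shows the limits of Theorem 2 for equal entitlements. It holds even when agents value the whole solution.

**Proposition 2** *Let $n\ge2$.*

1. *For each integer $k\ge1$, there is a bipartite matching instance with all $\alpha_i=1/(kn)$ in which every solution gives some agent at most $1/n-\alpha$.*
2. *There is $\eta>0$ such that, for the intersection of three matroids, there are instances with arbitrarily small $\alpha$ in which every solution gives some agent less than $1/n-\eta$.*

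**Proof.** For item 1, take a cycle with $2kn$ edges. Give the odd edges to agent 1, and replace each even edge by $n-1$ parallel copies, one for each other agent. Each agent values her own edges at $1/(kn)$ and all others at 0. A matching with $k$ edges from every agent would be perfect and would use both parities, which is impossible.

For item 2, there are arbitrarily large connected cubic bipartite graphs whose nontrivial eigenvalues are at most $2\sqrt2$ in absolute value [Marcus *et al.*, 2015]. The edges of such a graph split into three perfect matchings, so its stable sets form the intersection of three partition matroids. Give the left vertices to agent 1. Replace each right vertex by $n-1$ parallel copies, one for each other agent. Each agent values her own elements equally and all others at 0.

If a stable set has densities $\sigma$ and $\sigma'$ on the two sides, the expander mixing lemma gives $\sigma\sigma'\le\frac89(1-\sigma)(1-\sigma')$. So if all agents get at least $t\ge0$, then
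$$(n-1)t^2\le\tfrac89(1-t)\bigl(1-(n-1)t\bigr).$$
This fails at $t=1/n$, and hence also for all $t$ close enough to $1/n$. □

Since $W_n(x)\ge V_n(x)>1/n-x$ for $x>0$, item 1 shows that $W_n$ is not a valid guarantee for two matroids. It also shows that the best constant $c_n$ in a guarantee $1/n-c_n\alpha_i$ satisfies $1\le c_n\le2-2/n$.

We have not determined $c_n$ for $n\ge3$. Proving $c_n=1$ would imply the conjecture, originating in [Aharoni and Berger, 2009], that $n$ matchings of size $n+1$ in a bipartite multigraph have a full rainbow matching. We also do not know whether Theorem 2 admits a polynomial algorithm when $n$ is part of the input.

## References

[Aharoni and Berger, 2009] R. Aharoni and E. Berger. Rainbow matchings in r-partite r-graphs. *Electronic Journal of Combinatorics*, 16(1), 2009.

[Aharoni *et al.*, 2017] R. Aharoni, E. Berger, D. Kotlar, and R. Ziv. Fair representation in the intersection of two matroids. *Electronic Journal of Combinatorics*, 24(4), 2017.

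[Aigner-Horev and Segal-Halevi, 2022] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 587, 2022.

[Akrami *et al.*, 2024] H. Akrami, J. Garg, E. Sharma, and S. Taki. Improving approximation guarantees for maximin share. In *EC*, 2024.

[Alishahi and Meunier, 2017] M. Alishahi and F. Meunier. Fair splitting of colored paths. *Electronic Journal of Combinatorics*, 24(3), 2017.

[Arman *et al.*, 2021] A. Arman, V. Rödl, and M. T. Sales. Colourful matchings. arXiv:2102.09633, 2021.

[arXiv:2612.47190] Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. Preprint, arXiv:2612.47190.

[Bouveret and Lemaître, 2016] S. Bouveret and M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*, 30:259–290, 2016.

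[Budish, 2011] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6):1061–1103, 2011.

[Chekuri *et al.*, 2011] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

[Demko and Hill, 1988] S. Demko and T. P. Hill. Equitable distribution of indivisible objects. *Mathematical Social Sciences*, 16:145–158, 1988.

[Fain *et al.*, 2018] B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. In *EC*, 2018.

[Feige, 2025] U. Feige. The residual maximin share. arXiv preprint, 2025.

[Gourvès and Monnot, 2019] L. Gourvès and J. Monnot. On maximin share allocations in matroids. *Theoretical Computer Science*, 754, 2019.

[Gourvès *et al.*, 2013] L. Gourvès, J. Monnot, and L. Tlilane. A matroid approach to the worst case allocation of indivisible goods. In *IJCAI*, 2013. Journal version in *Theoretical Computer Science*, 589:121–140, 2015.

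[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hill, 1987] T. P. Hill. Partitioning general probability measures. *Annals of Probability*, 15(2):804–813, 1987.

[Kuhn, 1967] H. W. Kuhn. On games of fair division. In *Essays in Mathematical Economics in Honor of Oskar Morgenstern*. Princeton University Press, 1967.

[Li *et al.*, 2024] B. Li, H. Moulin, A. Sun, and Y. Zhou. On Hill's worst-case guarantee for indivisible bads. *ACM Transactions on Economics and Computation*, 12(4), 2024.

[Li *et al.*, 2026] B. Li, H. Li, and C. Liu. Exact Hill's shares are simultaneous guarantees. arXiv:2609.35801, 2026.

[Marcus *et al.*, 2015] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015.

[Markakis and Psomas, 2011] E. Markakis and C.-A. Psomas. On worst-case allocations in the presence of indivisible goods. In *WINE*, pages 278–289, 2011.

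[Schrijver, 2003] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Woeginger, 1997] G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Operations Research Letters*, 20, 1997.
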